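# Maximal hockey stick $f$-divergences and the converse of data processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that the data processing inequality for the maximal hockey stick $f$-divergences of Hiai, Mosonyi and Tomamichel has a converse. Fix any non-affine convex $f$. A family of normal states can be mapped to another one by a quantum channel if and only if this divergence, evaluated on finite linear combinations of the states with positive definite matrix coefficients, is never larger for the second family than for the first. The von Neumann algebras are arbitrary. For differentiable convex $f$, we show that Matsumoto's maximal $f$-divergence has the same property if and only if $f$ is not operator convex. As a consequence, we obtain a quantum counterpart of the classical hockey stick decomposition. On positive definite matrices, the real-valued divergences that are monotone, block additive and homogeneous are exactly the locally uniform limits of maximal hockey stick divergences with matrix coefficients, plus linear terms.

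## I. Introduction

The basic property of a measure of distinguishability is that it cannot increase under a channel. Every such measure therefore gives a necessary condition for transforming one family of states into another. In classical information theory, the hockey stick divergences play a special role here, for two reasons. First, the conditions they give are also sufficient for pairs of probability distributions, by Blackwell's theorem [2]. Second, every $f$-divergence is a mixture of them, up to a linear term [23].

The second fact has recently been used to define quantum divergences. Following Frenkel's formula for the Umegaki relative entropy [9], Hirche and Tomamichel [13] introduced the mixtures $D_f^{\mathrm{meas,hs}}$ of the measured hockey stick divergences. Hiai, Mosonyi and Tomamichel [12] extended the theory to von Neumann algebras (see also [6]) and to other hockey stick families. In particular, they introduced the mixtures $D_f^{\max,\mathrm{hs}}$ of the maximal hockey stick divergences, which satisfy
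$$D_f^{\mathrm{meas,hs}}\le D_f^{\max,\mathrm{hs}}\le D_f^{\max},\tag{1}$$
where $D_f^{\max}$ is Matsumoto's maximal $f$-divergence [20]. It was shown in [15, 12] that the measured hockey stick divergences detect whether a *given* channel is reversible on a pair of states.

Whether a channel *exists* is a different problem. The measured hockey stick divergences decide it for pairs of qubit states [1], but not in general [19]. The known quantum versions of Blackwell's theorem use quantum decision problems [18], conditional min-entropies [11], or guessing probabilities of ensembles with an ancilla [24, 3, 14]. In [14], the ensembles have $d^2$ members for a $d$-dimensional target. The extension of the min-entropy criterion to semifinite von Neumann algebras in [10] relies on injectivity. Contraction of the trace norm with an ancilla yields a completely positive map in finite dimension, but this map need not preserve the trace outside the span of the states [4].

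In this paper we prove quantum versions of both classical facts in terms of the maximal hockey stick divergences. We call a divergence $D$ *complete* if the inequalities
$$D\Big(\sum_\theta\varrho_\theta\otimes A_\theta\Big\|\sum_\theta\varrho_\theta\otimes B_\theta\Big)\ge D\Big(\sum_\theta\sigma_\theta\otimes A_\theta\Big\|\sum_\theta\sigma_\theta\otimes B_\theta\Big),$$
for all finite sums with positive definite matrices $A_\theta,B_\theta$, imply that some channel maps each state $\varrho_\theta$ to $\sigma_\theta$. Our main result is that $D_f^{\max,\mathrm{hs}}$ is complete on arbitrary von Neumann algebras, for every non-affine convex $f$ (Theorem III.2, proved in Section IV). For differentiable convex $f$, we show that $D_f^{\max}$ is complete exactly when $f$ is not operator convex (Theorem III.3, proved in Section V). For $f(t)=t\log t$, the outer terms of (1) are the Umegaki and the Belavkin–Staszewski relative entropies, and only the middle term is complete. Finally, we show that each of these complete divergences generates all real-valued monotone, block additive and homogeneous divergences of positive definite matrices (Section VI).

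Both completeness proofs approximate a semidefinite program over operator-valued correlation matrices, with an error that does not depend on the algebra. The values of these programs in turn decide the existence of a channel (Section III B).

We note that the regularization of the maximal Rényi divergences of order $\alpha>2$, whose generating functions are not operator convex, was determined recently in [22]. Our results concern the divergences without regularization.

## II. Preliminaries

### A. Notations

Throughout, $\mathcal M$ and $\mathcal N$ are von Neumann algebras, and $\mathcal M_{*,\ge0}$ is the set of normal positive functionals on $\mathcal M$. A *channel* $\mathcal M_*\to\mathcal N_*$ is the predual of a normal unital completely positive map $\mathcal N\to\mathcal M$. We write $M_n$ for the $n\times n$ matrices, $e_j$ for the canonical basis vectors, and $E_{jl}$ for the matrix units. A matrix $A$ also stands for the functional $\operatorname{Tr}(A\,\cdot)$, or for the operator $\mathbf 1\otimes A$.

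For $Y\in\mathcal M\otimes M_n\otimes M_m$, lower indices refer to $M_n$ and upper indices to $M_m$. Thus $Y_{jl}\in\mathcal M\otimes M_m$ and $Y^{ik}\in\mathcal M\otimes M_n$.

For a state $\varphi$ on $\mathcal M$, the map $\varphi\otimes\mathrm{id}$ takes $\mathcal M$-valued solutions of a system of linear matrix inequalities to scalar solutions. Hence a real affine inequality that holds for all scalar solutions also holds for all $\mathcal M$-valued solutions, as an operator inequality in $\mathcal M$. We refer to this as *slicing*.

**Lemma II.1.** *Let $\mathcal W$ be a closed convex set in a finite-dimensional normed space. Let $s$ be an affine function that is non-negative on $\mathcal W$ and vanishes there at exactly one point $S_0$. For every $\eta>0$ there is an $R$ such that*
$$\|S-S_0\|\le\eta+R\,s(S),\qquad S\in\mathcal W.$$
*If $s$ and $S_0$ depend continuously on a parameter in a compact set, then $R$ can be chosen independently of the parameter.*

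**Proof.** By compactness, $s\ge c>0$ at the points of $\mathcal W$ at distance $\eta$ from $S_0$, uniformly in the parameter. By convexity, $s(S)\ge c\|S-S_0\|/\eta$ at all more distant points. $\square$

### B. Maximal $f$-divergences

Let $f:(0,+\infty)\to\mathbb R$ be convex, and let $\nu:=df'$ be the Lebesgue–Stieltjes measure of its derivative. Let $P_f(a,b):=bf(a/b)$ be its perspective, extended to $a,b\ge0$ by taking limits as in [12].

A *reverse test* for $\xi,\zeta\in\mathcal M_{*,\ge0}$ consists of non-negative $p,q\in L^1(\mu)$ and a positive trace-preserving map $\Gamma:L^1(\mu)\to\mathcal M_*$ with $\Gamma(p)=\xi$ and $\Gamma(q)=\zeta$. The maximal $f$-divergence $D_f^{\max}(\xi\|\zeta)$ is the infimum of $\int P_f(p,q)\,d\mu$ over all reverse tests. Following [12], let
$$D_f^{\max,\mathrm{hs}}(\xi\|\zeta):=f(1)\zeta(\mathbf 1)+f'(1^+)(\xi-\zeta)(\mathbf 1)+\int_{(0,1]}D^{\max}_{(\mathrm{id}-t)_-}(\xi\|\zeta)\,d\nu(t)+\int_{(1,+\infty)}D^{\max}_{(\mathrm{id}-t)_+}(\xi\|\zeta)\,d\nu(t).\tag{2}$$
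Replacing the integrands by $(\xi-t\zeta)_\mp(\mathbf 1)$ gives $D_f^{\mathrm{meas,hs}}$. For $f=(\mathrm{id}-t)_+$, formula (2) gives the maximal hockey stick divergence itself.

These divergences are monotone under channels and positively homogeneous. They are also block additive, since a reverse test of a direct sum splits into reverse tests of the summands. They are finite if $c^{-1}\zeta\le\xi\le c\zeta$ for some $c>0$.

Let $g(\tau):=P_f(\tau,1-\tau)$ for $\tau\in[0,1]$. For a set $J\subseteq[0,1]$ on which $g$ is finite, let
$$p_J(\xi,\zeta):=\sup\{\xi(Y)+\zeta(Z):\ Y,Z\in\mathcal M_{\mathrm{sa}},\ \tau Y+(1-\tau)Z\le g(\tau)\mathbf 1\text{ for all }\tau\in J\}.$$
The following is a version of Matsumoto's finite-dimensional duality [20].

**Lemma II.2.** *For every non-empty compact $J$ on which $g$ is finite,*
$$p_{(0,1)}(\xi,\zeta)\le D_f^{\max}(\xi\|\zeta)\le p_J(\xi,\zeta).$$

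**Proof.** Let $(Y,Z)$ be admissible for $p_{(0,1)}$, and let $(p,q,\Gamma)$ be a reverse test. Apply $\Gamma^*$ to the constraints with rational $\tau$. By continuity, $p\,\Gamma^*(Y)+q\,\Gamma^*(Z)\le P_f(p,q)$ almost everywhere. Integration gives the first inequality.

For the second, assume that $p_J(\xi,\zeta)<+\infty$. For $H\in C(J,\mathcal M_{\mathrm{sa}})$, define $\pi(H)$ in the same way as $p_J$, with $H(\tau)$ in place of $g(\tau)\mathbf 1$. Then $\pi$ is superadditive and positively homogeneous. It is finite, since $-c\mathbf 1\le H\le(g+c)\mathbf 1$ for some constant $c$.

By the Hahn–Banach theorem, there is a linear functional $\psi\ge\pi$ with $\psi(g\mathbf 1)=p_J(\xi,\zeta)$. It is positive, and $\psi(\tau Y+(1-\tau)Z)=\xi(Y)+\zeta(Z)$ for all $Y,Z$.

For $h\in C(J)$, let $\Gamma(h):=\psi(h\,\cdot)$, and define $\mu$ by $\int h\,d\mu=\psi(h\mathbf 1)$. If $h\ge0$ then $0\le\Gamma(h)\le\|h\|(\xi+\zeta)$, so $\Gamma(h)$ is normal. Thus $\Gamma$ extends to a positive trace-preserving map on $L^1(\mu)$. With $p(\tau)=\tau$ and $q(\tau)=1-\tau$, this is a reverse test of value $\int g\,d\mu=p_J(\xi,\zeta)$. $\square$

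**Remark II.3.** For a functional $\xi$ on $\mathcal M\otimes M_n$ and a positive definite $G\in M_n$, let $\xi^G:=\xi(G^{1/2}\cdot G^{1/2})$. Lemma II.2 holds for $D_f^{\max}(\xi^G\|\zeta^G)$ if the objective $\xi(Y)+\zeta(Z)$ is kept and $g(\tau)\mathbf 1$ is replaced by $g(\tau)G$.

For $f=(\mathrm{id}-t)_+$, the constraints on $(0,1)$ are equivalent to those at $\tau=0$, $t/(1+t)$ and $1$. Replacing $(Y,Z)$ by $(G-Y,-tZ)$, we get
$$D^{\max}_{(\mathrm{id}-t)_+}(\xi^G\|\zeta^G)=\xi(G)-F_t^G(\xi,\zeta),\qquad D^{\max}_{(\mathrm{id}-t)_-}(\xi^G\|\zeta^G)=t\zeta(G)-F_t^G(\xi,\zeta),\tag{3}$$
where
$$F_t^G(\xi,\zeta):=\inf\{\xi(Y)+t\zeta(Z):\ Y\ge0,\ Z\ge0,\ W:=Y+Z-G\ge0\}.$$
We call such pairs $(Y,Z)$ *feasible for $G$*. The letter $W$ will always denote $Y+Z-G$.

## III. Comparison of experiments

### A. Complete divergences

An *experiment* on $\mathcal M$ is a family $\mathcal E=(\varrho_\theta)_{\theta\in\Theta}$ of non-zero elements of $\mathcal M_{*,\ge0}$, where $\Theta$ is any set. For a finite non-empty $\Theta_0\subseteq\Theta$ and matrices $A=(A_\theta)_{\theta\in\Theta_0}$ in $M_n$, let
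$$\mathcal E(A):=\sum_{\theta\in\Theta_0}\varrho_\theta\otimes A_\theta.$$
When we compare $\mathcal E$ with an experiment $\mathcal F=(\sigma_\theta)_{\theta\in\Theta}$ on $\mathcal N$, we always assume that $\varrho_\theta(\mathbf 1)=\sigma_\theta(\mathbf 1)$ for all $\theta$, as is the case for states. We write $\mathcal E\to\mathcal F$ if some channel maps every $\varrho_\theta$ to $\sigma_\theta$.

**Definition III.1.** For a monotone divergence $D$, we write $\mathcal E\succeq_D\mathcal F$ if
$$D(\mathcal E(A)\|\mathcal E(B))\ge D(\mathcal F(A)\|\mathcal F(B))$$
for all $n$, all finite $\Theta_0$, and all positive definite $A_\theta,B_\theta\in M_n$. We say that $D$ is *complete* if
$$\mathcal E\succeq_D\mathcal F\iff\mathcal E\to\mathcal F$$
for all experiments on all von Neumann algebras.

The implication from right to left is the data processing inequality. Our main results are the following.

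**Theorem III.2.** *For every non-affine convex $f$ on $(0,+\infty)$, the divergence $D_f^{\max,\mathrm{hs}}$ is complete. In particular, $D^{\max}_{(\mathrm{id}-t)_+}$ is complete for each single $t>0$.*

**Theorem III.3.** *Let $f$ be convex and differentiable on $(0,+\infty)$. Then $D_f^{\max}$ is complete if and only if $f$ is not operator convex.*

For instance, the maximal Rényi divergence of order $\alpha\in(0,+\infty)$ is complete exactly when $\alpha>2$. The maximal hockey stick Rényi divergence is complete for every such $\alpha$.

**Corollary III.4.** *Let $D$ be one of the complete divergences in Theorems III.2 and III.3. Let $\Phi:\mathcal L_*\to\mathcal M_*$ and $\Psi:\mathcal L_*\to\mathcal N_*$ be channels. Then $\Psi$ is a post-processing of $\Phi$ by a channel if and only if*
$$D\big((\Phi\otimes\mathrm{id})\xi\,\|\,(\Phi\otimes\mathrm{id})\zeta\big)\ge D\big((\Psi\otimes\mathrm{id})\xi\,\|\,(\Psi\otimes\mathrm{id})\zeta\big)$$
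*for all $n$ and all separable $\xi,\zeta\in(\mathcal L\otimes M_n)_{*,\ge0}$.*

**Proof.** Let $\Theta$ be the set of normal states on $\mathcal L$, and let $\varrho_\theta:=\Phi(\theta)$, $\sigma_\theta:=\Psi(\theta)$. $\square$

The next example proves the "only if" part of Theorem III.3, and shows that the choice of the maximal family in Theorem III.2 matters.

**Example III.5.** Let $\mathcal E=(P_1,P_2)$, where $P_\theta$ is the projection onto a unit vector $\psi_\theta\in\mathbb C^2$, and $c:=|\langle\psi_1,\psi_2\rangle|\in(0,1)$.

(i) Let $f$ be operator convex, and let $\mathcal F=(E_{11},E_{22})$. On positive definite matrices, $D_f^{\max}(\xi\|\zeta)$ is the trace of the operator perspective $\zeta^{1/2}f(\zeta^{-1/2}\xi\zeta^{-1/2})\zeta^{1/2}$ [20]. The perspective is covariant under invertible congruences. With $Te_\theta:=\psi_\theta$, we have $\mathcal E(A)=(T\otimes I)(A_1\oplus A_2)(T\otimes I)^*$, and $T^*T$ has unit diagonal. Hence both sides in Definition III.1 equal $\sum_\theta D_f^{\max}(A_\theta\|B_\theta)$.

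(ii) Let $\mathcal F$ consist of $\sigma_1=\operatorname{diag}(1-c^2,0,c^2)$ and $\sigma_2=\operatorname{diag}(0,1-c^2,c^2)$. Given any matrices $A_1,A_2$, let $A_0:=A_1+A_2$, and choose unitaries with $\operatorname{Tr}U_jA_j=\|A_j\|_1$ for $j=0,1,2$. The unitary
$$U:=(P_2\otimes U_0+P_2^\perp\otimes U_1)(I\otimes U_0^*)(P_1\otimes U_0+P_1^\perp\otimes U_2)$$
satisfies
$$\operatorname{Tr}U\mathcal E(A)=(1-c^2)(\|A_1\|_1+\|A_2\|_1)+c^2\|A_0\|_1=\|\mathcal F(A)\|_1.$$
Thus $\|\mathcal E(A)\|_1\ge\|\mathcal F(A)\|_1$. Hence $\mathcal E\succeq_D\mathcal F$ for $D=D_f^{\mathrm{meas,hs}}$ and every convex $f$.

In both cases, the fidelity of $\mathcal F$ is smaller than the fidelity $c$ of $\mathcal E$, so there is no channel.

### B. Correlation matrices

Let $\mathrm{Corr}_m(\mathcal M)$ be the set of positive $K=(K_{ik})\in\mathcal M\otimes M_m$ with $K_{ii}=\mathbf 1$ for all $i$. Such matrices appear in [8] in connection with free group C\*-algebras. For a finite family $X=(X_\theta)$ of self-adjoint $m\times m$ matrices with zero diagonal, let
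$$V_X(\mathcal E):=\max\{\mathcal E(X)(K):\ K\in\mathrm{Corr}_m(\mathcal M)\}.$$
The letter $X$ will always denote such a family. The function $V_X$ is convex, positively homogeneous, block additive and monotone under channels.

**Proposition III.6.** *If $V_X(\mathcal E)\ge V_X(\mathcal F)$ for all $X$, then $\mathcal E\to\mathcal F$.*

**Proof.** For fixed $m$ and $\Theta_0$, the map $X\mapsto V_X(\mathcal E)$ is the support function of the compact convex set of arrays $(\varrho_\theta(K_{ik}))_{\theta\in\Theta_0,\,i\ne k}$, where $K\in\mathrm{Corr}_m(\mathcal M)$. Hence for every $K'\in\mathrm{Corr}_m(\mathcal N)$ there is a $K\in\mathrm{Corr}_m(\mathcal M)$ with
$$\varrho_\theta(K_{ik})=\sigma_\theta(K'_{ik}),\qquad\theta\in\Theta_0,\quad 1\le i,k\le m.\tag{4}$$

Let $\mathcal U$ be the set of columns $u\in\mathcal N^3$ with $u^*u=\mathbf 1$. Apply (4) to the matrices $(u_i^*u_k)$ with $u_i\in\mathcal U$. By Tychonoff's theorem and the $\sigma$-weak compactness of the unit ball, we get a positive semidefinite kernel $K:\mathcal U\times\mathcal U\to\mathcal M$ such that
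$$K(u,u)=\mathbf 1,\qquad\varrho_\theta(K(u,v))=\sigma_\theta(u^*v),\qquad\theta\in\Theta.$$

Let $e$ be the supremum of the supports of the $\varrho_\theta$. Replace $K$ by $eKe$, and $\mathcal M$ by $e\mathcal Me$. Then a positive element annihilated by all $\varrho_\theta$ is zero.

If $\sum_ic_iu_i=0$ with $c_i\in\mathbb C$, then $\sum_{i,k}\bar c_ic_kK(u_i,u_k)$ is such an element. The Cauchy–Schwarz inequality then gives $\sum_kc_kK(v,u_k)=0$ for all $v$. Thus $K$ extends to a sesquilinear positive semidefinite kernel on the span of $\mathcal U$. This span is $\mathcal N^3$, because the unitaries span $\mathcal N$.

Let $u\in\mathcal N^2\oplus0$ with $u^*u\le\mathbf 1$, and let $v:=(0,0,(\mathbf 1-u^*u)^{1/2})$. Since $u\pm v\in\mathcal U$, the parallelogram law gives $K(u,u)=e-K(v,v)$. By scaling, $K(u,u)$ depends only on $u^*u$ for every $u\in\mathcal N^2\oplus0$. Denote it by $\Lambda(u^*u)$.

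The parallelogram law for $(a^{1/2},\pm b^{1/2},0)$ gives $\Lambda(a+b)=\Lambda(a)+\Lambda(b)$ for $a,b\ge0$. Hence $\Lambda$ extends to a unital linear map $\mathcal N\to e\mathcal Me$. By polarization,
$$\Lambda(a^*b)=K\big((a,0,0),(b,0,0)\big),$$
so $\Lambda$ is completely positive and $\varrho_\theta\circ\Lambda=\sigma_\theta$.

If $a_\iota\searrow0$, then $\inf_\iota\Lambda(a_\iota)$ is annihilated by all $\varrho_\theta$. Hence $\Lambda$ is normal. Adding $\varphi(\cdot)(\mathbf 1-e)$, with any normal state $\varphi$ on $\mathcal N$, gives a unital map into the original algebra. $\square$

From now on $\Theta$ is finite, and we write $\omega:=\sum_\theta\varrho_\theta$.

**Definition III.7.** A divergence $D$ is *universal* if the following holds for every finite $\Theta$, every $X$ and every $\varepsilon>0$. There are positive definite matrices $A_\theta,B_\theta$ and a number $c$ such that
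$$\big|D(\mathcal E(A)\|\mathcal E(B))-c\,\omega(\mathbf 1)-V_X(\mathcal E)\big|\le\varepsilon\,\omega(\mathbf 1)$$
for every experiment $\mathcal E$ indexed by $\Theta$, on every von Neumann algebra.

By Proposition III.6, a monotone universal divergence is complete. We will prove universality in both theorems. By homogeneity, we may and will assume that all entries of the $X_\theta$ have modulus at most $1$.

The next lemma deals with matrices whose diagonal is only approximately constant.

**Lemma III.8.** *Let $K\in\mathcal M\otimes M_m$ and $\Sigma\in\mathcal M$ be positive. Let $w\ge0$ be a number such that $\pm(K_{ii}-w)\le\Sigma$ for all $i$. For every $\varepsilon\in(0,1]$,*
$$\mathcal E(X)(K)\le wV_X(\mathcal E)+m^2\big(\varepsilon w\,\omega(\mathbf 1)+4\varepsilon^{-1}\omega(\Sigma)\big).$$

**Proof.** If $w=0$, then $|\varrho_\theta(K_{ik})|\le\varrho_\theta(\Sigma)$, which is enough.

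Otherwise, let $H_i:=K_{ii}+\Sigma$, so that $w\le H_i\le w+2\Sigma$. The entries
$$\hat K_{ik}:=H_i^{-1/2}(K_{ik}+\delta_{ik}\Sigma)H_k^{-1/2}$$
form a correlation matrix, and hence are contractions. The operators $b_i:=H_i^{1/2}-\sqrt w$ satisfy $b_i^2\le H_i-w\le2\Sigma$. For $i\ne k$, we have $K_{ik}=(\sqrt w+b_i)\hat K_{ik}(\sqrt w+b_k)$. By the Cauchy–Schwarz inequality,
$$|\varrho_\theta(K_{ik}-w\hat K_{ik})|\le2\sqrt{2w\varrho_\theta(\mathbf 1)\varrho_\theta(\Sigma)}+2\varrho_\theta(\Sigma)\le\varepsilon w\varrho_\theta(\mathbf 1)+4\varepsilon^{-1}\varrho_\theta(\Sigma).$$
Summing over $\theta$ and $i\ne k$ gives the assertion. $\square$

## IV. Completeness of the maximal hockey stick $f$-divergences

The coefficient matrices will consist of $m$ qubit blocks on widely separated scales $x_1\gg\dots\gg x_m$. Large weights $R_i$ force the diagonal blocks of a nearly optimal $(Y,Z)$ to be close to prescribed scalar matrices. Due to the separation of scales, the off-diagonal blocks can still describe any correlation matrix at negligible cost. The qubit blocks are chosen so that this happens for all $t$ in a fixed interval at once.

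### A. A family of qubit pairs

Since $f$ is not affine, $\nu\ne0$. We can therefore fix $\kappa\in(0,1/2)$ so small that the function
$$w(t):=\sqrt t\,\big(1-\kappa(\sqrt t+1/\sqrt t)\big)_+$$
has $\int w\,d\nu>0$. It is supported in the interval $\mathcal I:=[\kappa^2/4,\,4/\kappa^2]$.

For $x\in(0,1/2)$, let $\delta:=\kappa x$ and
$$a_x:=\begin{bmatrix}\delta&0\\0&1\end{bmatrix},\qquad b_x:=\begin{bmatrix}1&0\\0&\delta\end{bmatrix},\qquad G_x:=\begin{bmatrix}1&-x\\-x&1\end{bmatrix}.$$
For scalar $(Y,Z)$ feasible for $G_x$, let
$$s_{x,t}(Y,Z):=\operatorname{Tr}a_xY+t\operatorname{Tr}b_xZ-F_t^{G_x}(a_x,b_x)\ge0.$$

**Lemma IV.1.** *For $t\in(\delta,1/\delta)$, the function $s_{x,t}$ vanishes at exactly one feasible pair $(Y,Z)$, which depends continuously on $t$. This pair satisfies $\ker Y+\ker Z=\mathbb C^2$ and*
$$W=\lambda_+\begin{bmatrix}r&1\\1&1/r\end{bmatrix},\qquad r:=\sqrt{\frac{t-\delta}{1-t\delta}},\qquad\lambda:=\frac{x(1+\delta^2)-\delta(r+1/r)}{(1+\delta r^2)(1+\delta/r^2)}.\tag{5}$$
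*Moreover, $W=0$ for $t\notin\mathcal I$. As $x\searrow0$, uniformly in $t\in\mathcal I$,*
$$W=O(x),\qquad Z_{11}=O(x^2),\qquad W_{11}/x\to w(t).\tag{6}$$

**Proof.** For $h\in(0,\delta]$, consider the linearly independent vectors
$$p:=\beta(rh,1)^T,\qquad q:=\beta(r,h)^T,\qquad\beta^2:=\frac{1-t\delta}{1-h^2}.$$
Then $pp^*-qq^*=a_x-tb_x$. Let $\eta:=a_x-pp^*=tb_x-qq^*$. Every feasible pair satisfies
$$\operatorname{Tr}a_xY+t\operatorname{Tr}b_xZ=\operatorname{Tr}\eta G_x+\operatorname{Tr}\eta W+p^*Yp+q^*Zq.\tag{7}$$
A direct computation gives
$$p^*a_x^{-1}p=1+\frac{t(h^2-\delta^2)}{\delta(1-h^2)},\qquad p^*G_xq=\beta^2r\big[h(r+1/r)-x(1+h^2)\big].$$
Thus $\eta>0$ for $h<\delta$. For $h=\delta$, we have $\eta\ge0$, with kernel spanned by $(r,1)^T$.

A positive definite matrix $H$ can be written as $Y+Z$ with $Y,Z\ge0$ and $Yp=Zq=0$ if and only if $p^*Hq=0$. The decomposition is then unique. Hence the pairs for which the last three terms of (7) vanish correspond to the solutions $W\ge0$ of
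$$\operatorname{Tr}\eta W=0,\qquad p^*(G_x+W)q=0.$$
If $\lambda<0$, choose $h\in(0,\delta)$ with $p^*G_xq=0$. The unique solution is then $W=0$. If $\lambda\ge0$, choose $h=\delta$. The unique solution is then given by (5). In both cases, (7) shows that the corresponding pair is the unique minimizer. Continuity follows from uniqueness and local boundedness.

Since $r^2\ge t$ for $t\ge1$ and $r^2\le t$ for $t\le1$, we have $r+1/r\ge\sqrt t+1/\sqrt t$. This exceeds $2/\kappa$ outside $\mathcal I$, so $\lambda<0$ there. Finally, $Zq=0$ gives $Z_{11}=(h/r)^2Z_{22}\le(\delta/r)^2(1+W_{22})$. Since $r\to\sqrt t$ uniformly on $\mathcal I$, we get (6). $\square$

The next lemma shows that the thresholds outside $\mathcal I$ can be neglected, whatever the growth of $\nu$.

**Lemma IV.2.** *Let $0<y<x<1/2$ and $\gamma>0$. Assume that $\delta':=\kappa y$ and $1/\delta'$ are not atoms of $\nu$. Let*
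$$\phi_R(t):=\sup\big\{\gamma|Y^{12}_{11}|-s_{x,t}(Y^{11},Z^{11})-R\,s_{y,t}(Y^{22},Z^{22})\big\},$$
*where the supremum is over the scalar pairs feasible for $G_x\oplus G_y$. Then*
$$\lim_{R\to+\infty}\int_{(0,+\infty)\setminus\mathcal I}\phi_R\,d\nu=0.$$

**Proof.** Write $s$ and $s'$ for the values of $s_{x,t}$ and $s_{y,t}$ above. The function $\phi_R$ is non-negative and lower semicontinuous, and it decreases with $R$. For either block, we have
$$\begin{aligned}s_{x,t}&=\operatorname{Tr}(a_x-tb_x)Y+t\operatorname{Tr}b_xW,&&t<\delta,\\ s_{x,t}&=\operatorname{Tr}(tb_x-a_x)Z+\operatorname{Tr}a_xW,&&t>1/\delta.\end{aligned}\tag{8}$$

For $t\le\delta'/2$, positivity of $Y$ and (8) give $|Y_{11}^{12}|\le(2/\delta')\sqrt{ss'}$. For $t\ge2/\delta'$, the same bound follows from $Y^{12}=W^{12}-Z^{12}$. Hence, for $R\ge(\gamma/\delta')^2$, the function $\phi_R$ vanishes outside $[\delta'/2,2/\delta']$.

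On this compact interval, the diagonal blocks of $Y$ and $Z$ are bounded by $M(1+s)$ and $M(1+s')$, respectively, for some constant $M$. Thus
$$\gamma|Y_{11}^{12}|\le\tfrac12(1+s)+\tfrac12\gamma^2M^2(1+s').$$
So for large $R$ the functions $\phi_R$ are uniformly bounded, and the supremum can be restricted to a fixed compact set. By compactness, $\lim_R\phi_R(t)$ is at most the supremum of $\gamma|Y_{11}^{12}|$ over the feasible pairs with $s'=0$.

Let $t\notin\mathcal I\cup\{\delta',1/\delta'\}$ and $s'=0$. By Lemma IV.1 and (8), $W^{22}=0$ and $\ker Y^{22}+\ker Z^{22}=\mathbb C^2$. By positivity, $W^{12}=0$, and $Y^{12}=-Z^{12}$ vanishes on both kernels. Hence $Y^{12}=0$. Thus $\phi_R\to0$ $\nu$-almost everywhere outside $\mathcal I$, and dominated convergence applies. $\square$

### B. Proof of Theorem III.2

Fix $X$ and $0<\varepsilon\le1/(5m^2)$. The constants in $O(\cdot)$ below depend only on $m$, $\kappa$ and $\nu$.

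*Choice of the parameters.* We choose $x_1,R_1,x_2,R_2,\dots,x_m,R_m$ in this order, with $\varepsilon\ge x_1>\dots>x_m>0$, so that the following hold.

(a) We have $\mathcal I\subset(\kappa x_1,1/(\kappa x_1))$. The points $\kappa x_i$ and $1/(\kappa x_i)$ are not atoms of $\nu$.

(b) We have $R_i\kappa x_i^2>m$ and $R_ix_{i+1}\le\varepsilon$, where $x_{m+1}:=0$.

(c) For all $t\in\mathcal I$ and all scalar pairs feasible for $G_{x_i}$,
$$x_i^{-1}\big(Z_{11}+|W_{11}-x_iw(t)|\big)\le\varepsilon^2\big(1+R_is_{x_i,t}(Y,Z)\big).$$

(d) For $i<k$, let $\phi_{ik}$ be the function in Lemma IV.2 with $x=x_i$, $y=x_k$, $\gamma=2/\sqrt{x_ix_k}$ and $R=R_k/m$. Its $\nu$-integral outside $\mathcal I$ is at most $\varepsilon$.

To obtain (c), take $x_1$ so small that, for all $x\le x_1$, the left-hand side is at most $\varepsilon^2/2$ at the minimizer. This is possible by (6). Lemma II.1 then gives (c) for all large $R_i$. Condition (d) holds for all large $R_k$, once $x_1,\dots,x_k$ are fixed.

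*The coefficient matrices.* Let $\Delta:=\operatorname{diag}(\sqrt{x_1},\dots,\sqrt{x_m})$. In $M_2\otimes M_m$, define $G:=\bigoplus_iG_{x_i}$ and
$$A_\theta:=\bigoplus_iR_ia_{x_i}-E_{11}\otimes\Delta^{-1}X_\theta\Delta^{-1},\qquad B_\theta:=\bigoplus_iR_ib_{x_i}.$$
These matrices are positive definite by (b), since $\|X_\theta\|\le m$.

Let $\xi:=\mathcal E(A)$, $\zeta:=\mathcal E(B)$ and $\xi_0:=\omega\otimes\bigoplus_iR_ia_{x_i}$. For an $\mathcal M$-valued pair $(Y,Z)$ feasible for $G$, let $s_i:=s_{x_i,t}(Y^{ii},Z^{ii})\in\mathcal M$, where the trace is taken over $M_2$. Then $s_i\ge0$ by slicing. All the $s_i$ vanish at the direct sum of scalar minimizers. Therefore
$$F_t^G(\xi_0,\zeta)=\omega(\mathbf 1)\sum_iR_iF_t^{G_{x_i}}(a_{x_i},b_{x_i}),$$
and $U_t:=F_t^G(\xi_0,\zeta)-F_t^G(\xi,\zeta)$ is given by
$$U_t=\sup_{(Y,Z)}\Big\{\mathcal E(X)(\Delta^{-1}Y_{11}\Delta^{-1})-\sum_iR_i\,\omega(s_i)\Big\}\ge0.\tag{9}$$

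Since the $X_\theta$ have zero diagonal, $\xi(G)=\xi_0(G)$. Thus (2) and (3) give
$$D_f^{\max,\mathrm{hs}}(\xi^G\|\zeta^G)=c\,\omega(\mathbf 1)+\int U_t\,d\nu(t),\tag{10}$$
with a finite constant $c$ that does not depend on $\mathcal E$. For the same reason, $Y_{11}$ may be replaced by $W_{11}-Z_{11}$ in (9).

*Upper bound for $t\notin\mathcal I$.* Slice $(Y,Z)$ by the state $\varrho_\theta/\varrho_\theta(\mathbf 1)$, and compress it to two blocks $i<k$. Apply the definition of $\phi_{ik}$, and sum over $\theta$ and $i<k$. The total coefficient of $\omega(s_j)$ is $(m-j)+(j-1)R_j/m$, which is at most $R_j$. Hence
$$0\le U_t\le\omega(\mathbf 1)\sum_{i<k}\phi_{ik}(t).$$
By (d), these $t$ contribute $O(\varepsilon)\omega(\mathbf 1)$ to (10).

*Upper bound for $t\in\mathcal I$.* Let $\Sigma:=\varepsilon^2(\mathbf 1+\sum_iR_is_i)$. By (c) and slicing, Lemma III.8 applies to $K=\Delta^{-1}W_{11}\Delta^{-1}$ with $w=w(t)$. Also by (c), the diagonal entries of the positive matrix $\Delta^{-1}Z_{11}\Delta^{-1}$ are at most $\Sigma$. Hence
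$$\mathcal E(X)(\Delta^{-1}Y_{11}\Delta^{-1})\le w(t)V_X(\mathcal E)+m^2\varepsilon w(t)\omega(\mathbf 1)+5m^2\varepsilon\Big(\omega(\mathbf 1)+\sum_iR_i\omega(s_i)\Big).$$
Since $5m^2\varepsilon\le1$, we get $U_t\le w(t)V_X(\mathcal E)+O(\varepsilon)\omega(\mathbf 1)$.

*Lower bound for $t\in\mathcal I$.* Let $K\in\mathrm{Corr}_m(\mathcal M)$. Let $(Y_0,Z_0)$ be the direct sum of the minimizers from Lemma IV.1, and let $H:=Y_0+Z_0\ge G\ge1/2$.

By (5), $H-G=\bigoplus_iz_iz_i^*$, where the vectors $z_i\in\mathbb R^2$ have non-negative entries. By (6) and (c),
$$\|z_i\|^2=O(x_i),\qquad|z_{i,1}^2/x_i-w(t)|\le\varepsilon^2.$$
Let $L$ be strictly lower block triangular, with $L^{ki}:=K_{ki}\otimes z_kz_i^*$ for $k>i$. Define
$$T:=I+H^{-1}L,\qquad Y:=T^*Y_0T,\qquad Z:=T^*Z_0T.$$
This pair is feasible, because
$$W=T^*HT-G=\big(K_{ki}\otimes z_kz_i^*\big)_{k,i}+L^*H^{-1}L\ge0.$$

The $i$th block column of $L$ has norm $O(\sqrt{x_ix_{i+1}})$. The terms linear in $L$ do not contribute to the diagonal blocks. Hence $Y^{ii}-Y_0^{ii}$ and $Z^{ii}-Z_0^{ii}$ are $O(x_ix_{i+1})$. By (b), this gives $R_i\|s_i\|=O(\varepsilon)$. By (6), it also gives $Z_{11}^{ii}=O(x_i^2)$. Therefore
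$$\Delta^{-1}Z_{11}\Delta^{-1}=O(\varepsilon),\qquad\Delta^{-1}W_{11}\Delta^{-1}=w(t)K+O(\varepsilon).$$
Substituting into (9) and maximizing over $K$ yields $U_t\ge w(t)V_X(\mathcal E)-O(\varepsilon)\omega(\mathbf 1)$.

*Conclusion.* The three bounds and (10) give
$$\Big|D_f^{\max,\mathrm{hs}}(\xi^G\|\zeta^G)-c\,\omega(\mathbf 1)-V_X(\mathcal E)\int w\,d\nu\Big|\le O(\varepsilon)\,\omega(\mathbf 1).$$
The coefficients of $\xi^G$ and $\zeta^G$ are the positive definite matrices $G^{1/2}A_\theta G^{1/2}$ and $G^{1/2}B_\theta G^{1/2}$. Dividing them by $\int w\,d\nu$ shows that $D_f^{\max,\mathrm{hs}}$ is universal, and hence complete. $\square$

**Remark IV.3.** The proof only uses second arguments of the product form $\omega\otimes B$.

If $\mathcal N=M_d$ and $\Theta$ is finite, then coefficients of size $2d^2$ suffice. Indeed, these give (4) for $m=d^2$. Apply it to $K'=(U_i^*U_k)$, where $U_1,\dots,U_{d^2}$ is an orthogonal basis of unitaries. Then
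$$\Lambda(a):=d^{-3}\sum_{i,k}\operatorname{Tr}(U_iaU_k^*)K_{ik}$$
is unital and completely positive, and $\varrho_\theta\circ\Lambda=\sigma_\theta$.

## V. Completeness of the maximal $f$-divergences

In this section $f$ is convex and differentiable, but not operator convex. The function $g$ has the same three properties on $(0,1)$. For the last one, note that $f(T)$ is the operator perspective of $g$ at $(T,I+T)$, and that the perspective of an operator convex function is jointly convex [7].

### A. Matrix pencils

A *pencil* with *leading coefficient* $G$ is a function
$$S(\tau)=g(\tau)G-\tau Y-(1-\tau)Z,\qquad\tau\in(0,1),$$
with self-adjoint $G,Y,Z$. The scalar pencils of size $n$ form a finite-dimensional real vector space, on which we fix a Euclidean norm.

For distinct *nodes* $\tau_1,\dots,\tau_n\in(0,1)$, let $\ell_{jl}$ be the affine function that agrees with $g$ at $\tau_j$ and $\tau_l$. For $j=l$, it is the tangent line. Define
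$$Q(\tau):=\big(g(\tau)-\ell_{jl}(\tau)\big)_{j,l},\qquad S_G(\tau):=\big(G_{jl}Q_{jl}(\tau)\big)_{j,l}.$$
Up to a diagonal congruence, $Q(\tau)$ is Kraus's matrix of second divided differences [16].

The pencil $S_G$ satisfies $S_G(\tau_j)e_j=0$ for all $j$. Conversely, let $S$ have leading coefficient $G$, be positive semidefinite near the nodes, and satisfy $S_{jj}(\tau_j)=0$ for all $j$. Then $S_{jl}$ vanishes at $\tau_j$ and $\tau_l$, and $S_{jj}'(\tau_j)=0$. Hence
$$S=S_G.\tag{11}$$

We call $a\in(0,1)$ *regular* if, for some $c>0$,
$$g(\tau)-g(a)-g'(a)(\tau-a)\ge c(\tau-a)^2,\qquad\tau\in(0,1).$$

**Lemma V.1.** *There are regular nodes such that $Q(\tau)\not\ge0$ for some $\tau$.*

**Proof.** Every interval $[\alpha,\beta]\subset(0,1)$ on which $g$ is not affine has a regular point in its interior. Indeed, let $\ell$ be the chord. For small $c>0$, the function $g-\ell+c(\tau-\alpha)(\beta-\tau)$ attains its minimum on $[\alpha,\beta]$ at an interior point $a$. This gives the required inequality on $[\alpha,\beta]$. Convexity extends it to $(0,1)$, with a smaller $c$.

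Assume first that $g$ is strictly convex, so that the regular points are dense. If the assertion fails, then by continuity $Q\ge0$ for all choices of nodes. The Schur product theorem gives $S_G\ge0$ for all $G\ge0$. For a self-adjoint $T=\sum_\lambda\lambda P_\lambda$ with spectrum in $(0,1)$, the coefficients of $S_G$ then satisfy
$$\operatorname{Tr}Gg(T)-\operatorname{Tr}YT-\operatorname{Tr}Z(I-T)=\sum_\lambda\operatorname{Tr}S_G(\lambda)P_\lambda\ge0,$$
with equality at $T=\operatorname{diag}(\tau_j)$. This applies in any orthonormal basis. Thus the continuous function $T\mapsto\operatorname{Tr}Gg(T)$ has a supporting affine function at every matrix with simple spectrum, and so it is convex. Hence $g$ is operator convex, a contradiction.

Otherwise, $g$ is affine on a maximal non-degenerate interval with an endpoint $\beta\in(0,1)$, say the right one. Subtracting an affine function, we may assume that $g=0$ there. Since $g'(\beta)=0$ and $g>0$ on $(\beta,1)$, regular points accumulate at $\beta$ from the right.

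Fix a regular $\tau_2>\beta$ and a point $\tau<\beta$ of the interval. Let $\tau_1\searrow\beta$ through regular points. Then $Q_{22}(\tau)$ is fixed, while
$$Q_{11}(\tau)\to0,\qquad Q_{12}(\tau)\to g(\tau_2)\frac{\beta-\tau}{\tau_2-\beta}>0.$$
So $\det Q(\tau)<0$ eventually. $\square$

Fix such nodes. Let $\mathcal V$ be the space of scalar pencils with $S(\tau_1)e_1=0$ and $S_{11}'(\tau_1)=0$. It contains every $S_G$.

**Lemma V.2.** *After relabelling the nodes, there exist a matrix $G_0>0$, a positive multiple $G_1$ of $E_{22}$, and sequences $t_r\in(0,1)$, $v_r\in\mathbb C^n$ with the following properties, where $k_r(S):=v_r^*S(t_r)v_r$.*

1. *$S_{G_0}\ge0$ and $S_{G_1}\ge0$ on $(0,1)$, and $\Pi:=G_0^{-1}G_1$ is idempotent.*
2. *$k_r(S_{G_0})\to0$ and $k_r(S_{G_1})=1$.*
3. *For $j\ge2$, the sequence $(1+|g(t_r)|)\,|v_{r,j}|^2$ is bounded.*
4. *The functionals $k_r$ are uniformly bounded on $\mathcal V$.*

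**Proof.** The nodes are regular, $|g|-Q_{jj}$ is bounded above, and $g$ is locally Lipschitz. Hence there are $c,M>0$ such that, for $j\ne l$,
$$Q_{jj}(\tau)\ge c(1+|g(\tau)|)(\tau-\tau_j)^2,\qquad|Q_{jl}(\tau)|\le M(1+|g(\tau)|)\,|\tau-\tau_j|\,|\tau-\tau_l|.\tag{12}$$

Away from the nodes, let $N(\tau):=\operatorname{diag}(Q_{jj}(\tau)^{-1/2})$. The matrix $NQN$ has unit diagonal, and it is bounded by (12). Let $-\mu$ be the infimum over $\tau$ of its smallest eigenvalue. By Lemma V.1, $0<\mu<+\infty$.

Let $G_0$ be the all-ones matrix plus $\mu I$. Then $NS_{G_0}N=NQN+\mu I\ge0$. Choose points $t_r$ and unit vectors $u_r$ with $u_r^*(NS_{G_0}N)(t_r)u_r\to0$. Passing to a subsequence, we may assume that $t_r\to t_*\in[0,1]$ and $u_r\to u$.

The bounded matrices $NS_{G_0}N$ have diagonal entries $1+\mu$, so $u$ has at least two non-zero coordinates. We can therefore relabel the nodes so that $t_*\notin\{\tau_2,\dots,\tau_n\}$ and $u_2\ne0$. After dropping finitely many $r$, define
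$$\gamma:=\frac1{(G_0^{-1})_{22}},\qquad G_1:=\gamma E_{22},\qquad v_r:=\frac{N(t_r)u_r}{\sqrt\gamma\,|u_{r,2}|}.$$
Properties 1 and 2 are immediate, and property 3 follows from (12).

If $S\in\mathcal V$ has leading coefficient $G$, then $S_{11}=G_{11}Q_{11}$. Moreover, for some constant $M'$ and all $j,l\ge2$,
$$|S_{1j}(\tau)|\le M'\|S\|(1+|g(\tau)|)\,|\tau-\tau_1|,\qquad|S_{jl}(\tau)|\le M'\|S\|(1+|g(\tau)|).$$
Together with (12), these give property 4. $\square$

Fix a compact interval $J_0\subset(0,1)$ with all the nodes in its interior. Let
$$s(S):=\sum_jS_{jj}(\tau_j),\qquad s_0(S):=S_{11}(\tau_1).$$

**Lemma V.3.** *For $x,\varepsilon>0$ there is an $R$ with the following property. For every sufficiently large $r$ there is an $R_0$ such that*
$$|k_r(S)/x-1|\le\varepsilon^2\big(1+R\,s(S)+R_0\,s_0(S)\big)$$
*for all scalar pencils $S$ with leading coefficient $G_0+xG_1$ that are positive semidefinite on $J_0$.*

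**Proof.** Let $S_x:=S_{G_0}+xS_{G_1}\in\mathcal V$, and let $M$ be the bound in Lemma V.2(4). Projecting orthogonally onto $\mathcal V$, we get
$$|k_r(S)-x|\le k_r(S_{G_0})+M\|S-S_x\|+\|k_r\|\operatorname{dist}(S,\mathcal V).\tag{13}$$
Let $\eta:=\varepsilon^2x/(M+3)$. By (11) and Lemma II.1, $\|S-S_x\|\le\eta+R's(S)$, where $R'$ does not depend on $r$. For large $r$, we also have $k_r(S_{G_0})\le\eta$.

The distance in (13) is at most a constant times $\|S(\tau_1)e_1\|+|S_{11}'(\tau_1)|$. Positivity of $S$ at $\tau_1$ and at $\tau_1\pm h$ gives
$$\|S(\tau_1)e_1\|^2\le\|S(\tau_1)\|\,s_0(S),\qquad|S_{11}'(\tau_1)|\le\frac{s_0(S)+(G_0)_{11}\max_\pm Q_{11}(\tau_1\pm h)}{h}.$$
Here $Q_{11}(\tau_1\pm h)=o(h)$. Hence, for each fixed $r$, there is an $R''$ such that
$$\|k_r\|\operatorname{dist}(S,\mathcal V)\le\eta+\|S-S_x\|+R''s_0(S).$$
Substituting these bounds into (13) gives the assertion. $\square$

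### B. Proof of Theorem III.3

By Example III.5(i), it remains to prove that $D_f^{\max}$ is universal. Fix $X$ and a small $\varepsilon\le1/(4m^2)$. The constants below depend only on $m$ and on the data in Lemma V.2.

*Choice of the parameters.* Choose $x_1,R_1,\dots,x_m,R_m$ in this order. Take $\varepsilon^2\ge x_1>\dots>x_m>0$ with $R_ix_{i+1}\le\varepsilon$, where $x_{m+1}:=0$. Take $R_i$ as in Lemma V.3 for $x=x_i$, and also $R_i\ge M/x_i$, with a constant $M$ specified below.

Next, fix $r$ so large that Lemma V.3 applies to every $x_i$, and that $k_r(S_{G_0})\le\varepsilon x_m$. Finally, take $R_0$ large enough for all $i$.

*The coefficient matrices.* Let $\Delta:=\operatorname{diag}(\sqrt{x_i})$, $G:=G_0\otimes I+G_1\otimes\Delta^2$ and $\tau_0:=t_r$. Define
$$P_{0,\theta}:=-v_rv_r^*\otimes\Delta^{-1}X_\theta\Delta^{-1},\qquad P_{j,\theta}:=E_{jj}\otimes\operatorname{diag}(R_i+\delta_{j1}R_0)_{i=1}^m,\quad 1\le j\le n,$$
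and
$$A_\theta:=\sum_{j=0}^n\tau_jP_{j,\theta},\qquad B_\theta:=\sum_{j=0}^n(1-\tau_j)P_{j,\theta}.$$
We have $P_{0,\theta}\ge-nm\operatorname{diag}(|v_{r,j}|^2)\otimes\Delta^{-2}$. By Lemma V.2(3), the entries with $j\ge2$ are bounded independently of $r$. Hence $M$ can be fixed in advance so that $A_\theta$ and $B_\theta$ are positive definite for all large $R_0$.

Let $\xi:=\mathcal E(A)$ and $\zeta:=\mathcal E(B)$. For an $\mathcal M$-valued pencil $S$ with leading coefficient $G$, define
$$K(S):=(v_r\otimes\Delta^{-1})^*S(t_r)(v_r\otimes\Delta^{-1}),\qquad\pi(S):=\sum_i\big(R_is(S^{ii})+R_0s_0(S^{ii})\big).$$
Since $\tau_jY+(1-\tau_j)Z=g(\tau_j)G-S(\tau_j)$ and $\operatorname{Tr}P_{0,\theta}G=0$, we have
$$\xi(Y)+\zeta(Z)=c\,\omega(\mathbf 1)+\mathcal E(X)(K(S))-\omega(\pi(S)),\tag{14}$$
where $c$ does not depend on $\mathcal E$ or $S$.

*Upper bound.* Let $S\ge0$ on $J_0\cup\{t_r\}$. Then $K(S)\ge0$. By Lemma V.3 and slicing,
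$$\pm(K(S)_{ii}-\mathbf 1)\le\varepsilon^2(\mathbf 1+\pi(S)).$$
Since $4m^2\varepsilon\le1$, Lemma III.8 shows that (14) is at most $c\,\omega(\mathbf 1)+V_X(\mathcal E)+O(\varepsilon)\omega(\mathbf 1)$. By Lemma II.2 and Remark II.3, the same bound holds for $D_f^{\max}(\xi^G\|\zeta^G)$.

*Lower bound.* Let $K\in\mathrm{Corr}_m(\mathcal M)$. Define $L$ so that $(I+\Delta^2)L$ is the strictly lower triangular part of $\Delta K\Delta$. Then
$$H:=(I+L)^*(I+\Delta^2)(I+L)-I=\Delta K\Delta+L^*(I+\Delta^2)L\ge0.$$
Let $C:=(I+L)^{-1}$, and define
$$T:=(I-\Pi)\otimes I+\Pi\otimes C,\qquad\tilde S:=S_{G_0}\otimes I+S_{G_1}\otimes H,\qquad S:=T^*\tilde ST.$$
Then $S\ge0$ on $(0,1)$. Using $\Pi^2=\Pi$ and $\Pi^*G_0=G_0\Pi=G_1$, we find that its leading coefficient is
$$(G_0-G_1)\otimes I+G_1\otimes C^*(I+H)C=G.$$

The $i$th columns of $L$ and of $C-I=-CL$ have norm $O(\sqrt{x_ix_{i+1}})$. Since $\tilde S(\tau_j)(e_j\otimes I)=0$ for $j\ge1$, this gives $s(S^{ii})=O(x_ix_{i+1})$. Since $\Pi e_1=0$, we have $s_0(S^{ii})=0$ exactly. Thus $\pi(S)=O(\varepsilon)$, however large $R_0$ is.

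Finally, $K(S)=(a+b)^*(a+b)$, where
$$a:=\tilde S(t_r)^{1/2}(v_r\otimes\Delta^{-1}),\qquad b:=\tilde S(t_r)^{1/2}\big(\Pi v_r\otimes(C-I)\Delta^{-1}\big).$$
Here
$$a^*a=k_r(S_{G_0})\Delta^{-2}+\Delta^{-1}H\Delta^{-1}=K+O(\varepsilon).$$
We also have $\|\tilde S(t_r)\|=O(1+|g(t_r)|)$ and $\|\Pi v_r\|=O(|v_{r,2}|)$. Hence Lemma V.2(3) gives $b=O(\sqrt{x_1})=O(\varepsilon)$. Therefore $K(S)=K+O(\varepsilon)$.

By (14), Lemma II.2 and Remark II.3, and after maximizing over $K$,
$$D_f^{\max}(\xi^G\|\zeta^G)\ge c\,\omega(\mathbf 1)+V_X(\mathcal E)-O(\varepsilon)\omega(\mathbf 1).$$
Thus $D_f^{\max}$ is universal, and hence complete. $\square$

**Remark V.4.** The hockey stick functions are not differentiable, but they are covered by Theorem III.2. We leave the classification of $D_f^{\max}$ for other non-differentiable $f$ open.

## VI. Hockey stick decomposition of monotone divergences

Classically, the hockey stick divergences and the linear terms generate all $f$-divergences. We now show that, with matrix coefficients, the maximal hockey stick divergence plays this role for quantum divergences.

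**Theorem VI.1.** *Let $D=D_f^{\max,\mathrm{hs}}$ with $f$ convex and non-affine, or $D=D_f^{\max}$ with $f$ convex, differentiable and not operator convex. Let $\Theta$ be finite. Let $\mathbb D$ be a real-valued function on the families $\mathcal E=(\varrho_\theta)_{\theta\in\Theta}$ of positive definite matrices of arbitrary size. The following are equivalent.*

(i) *$\mathbb D$ is block additive, positively homogeneous, and monotone under channels between such families.*

(ii) *There are positive definite matrices $A_\theta^{(k)},B_\theta^{(k)}$ and real numbers $c_\theta^{(k)}$ such that*
$$\mathbb D(\mathcal E)=\lim_{k\to\infty}\Big[D\big(\mathcal E(A^{(k)})\,\|\,\mathcal E(B^{(k)})\big)+\sum_\theta c_\theta^{(k)}\operatorname{Tr}\varrho_\theta\Big],$$
*uniformly on compact sets of positive definite families, in every dimension.*

**Proof.** The expressions in brackets have the properties in (i), and these are preserved by limits. Thus (ii) implies (i).

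Assume (i). Let $\mathcal C$ be the set of functions $\mathcal E\mapsto V_X(\mathcal E)+\sum_\theta c_\theta\operatorname{Tr}\varrho_\theta$. It is a convex cone, since $V_X+V_{X'}=V_{X\oplus X'}$.

We claim that on any finite set $\{\mathcal E_1,\dots,\mathcal E_N\}$, the function $\mathbb D$ lies in the closure of $\mathcal C$. Otherwise, the separation theorem gives $\lambda\in\mathbb R^N$ such that
$$\sum_j\lambda_j\mathbb D(\mathcal E_j)<0\le\sum_j\lambda_jH(\mathcal E_j),\qquad H\in\mathcal C.$$
Consider the experiments
$$\mathcal E_\pm:=\bigoplus_{j:\,\pm\lambda_j>0}|\lambda_j|\,\mathcal E_j.$$
Taking $H$ linear shows that their corresponding members have equal traces. In particular, both sums are non-empty. Taking $H=V_X$ gives $V_X(\mathcal E_+)\ge V_X(\mathcal E_-)$ for all $X$. Hence $\mathcal E_+\to\mathcal E_-$ by Proposition III.6. This contradicts $\mathbb D(\mathcal E_+)<\mathbb D(\mathcal E_-)$, and proves the claim.

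Take a countable set of positive definite families that is dense in every dimension. By the claim, some sequence $H_k\in\mathcal C$ converges to $\mathbb D$ on this set. Each $H_k$ is convex. So is $\mathbb D$, because the partial trace maps $\lambda\mathcal E\oplus(1-\lambda)\mathcal E'$ to $\lambda\mathcal E+(1-\lambda)\mathcal E'$.

Finite convex functions on a finite-dimensional open convex set that converge on a dense subset converge uniformly on compact subsets [21, Theorem 10.8]. The limit is $\mathbb D$, by continuity. Finally, $D$ is universal by Sections IV and V. Approximating $H_k$ as in Definition III.7, with $\varepsilon=1/k$, gives (ii). $\square$

**Remark VI.2.** Theorem VI.1 applies, for instance, to the Umegaki and the Belavkin–Staszewski relative entropies, to the Petz-type $f$-divergences with operator convex $f$, and to the negative of the fidelity $\|\varrho^{1/2}\sigma^{1/2}\|_1$.

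It fails for $D=D_f^{\mathrm{meas,hs}}$, and for $D=D_f^{\max}$ with operator convex $f$. To see this, take the pairs in Example III.5, and mix each state with a small multiple of the other state in its pair. All states become positive definite. The relation $\succeq_D$ and the strict inequality between the fidelities are preserved. Hence the negative of the fidelity is not a limit as in (ii).
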